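# Truthful optimization of data flows in a multi-cloud environment: running once versus running twice

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data flow that is split in stages can be spread over several clouds, each of which bids a delay-cost curve for each stage. If the bids are honest, a near-optimal plan can be found by sampling a few points of these curves. In this work, we ask whether this remains possible when the curves are private and the providers must be given an incentive to report them. We require only truthfulness in expectation, and we find that the answer depends on whether a stage may be executed twice. The contributions are (i) to prove that, if every stage runs exactly once, then any truthful mechanism that meets a deadline of $D$ time units at expected cost within a factor $\alpha$ of the optimum must exchange at least $D^{1-\epsilon}/\log(2\alpha)$ bits in expectation on some input, already for two providers, $O_\epsilon(\log D)$ stages and costs of $O(\log \alpha D)$ bits; and (ii) to give a truthful fully polynomial approximation scheme when a provider can be asked to repeat a stage at the same cost. The first result says that the providers must send almost as many bits as their curves have points. To our knowledge, it is the first communication lower bound that separates truthful-in-expectation mechanisms from ordinary algorithms.

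**Categories and Subject Descriptors**

H.2.4 [**Database Management**]: Systems; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## 1. INTRODUCTION

Mariposa proposed to optimize distributed queries through a market [21]. A query is split in stages, called *strides*, the sites bid for the work, and a broker selects the bids that best fit the budget of the user. Tsamoura, Gounaris and Tsichlas carried this design to elastic clouds [22]. In their setting, every provider bids a whole curve of cost against delay for every stride, and a near-optimal plan is found by sampling the curves.

Such an optimizer is only as good as its bids. As noted in [22], a bid contains the profit of the provider as well as its expenses, and a provider can shape its curves to increase that profit. The classical remedy is the Vickrey-Clarke-Groves (VCG) mechanism, which makes honest bidding optimal. However, VCG needs the exact optimum, and so it cannot work from samples. This raises a basic question about the market approach: can a multi-cloud optimizer be truthful, approximately optimal and efficient at the same time?

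Our main result is that, in the model of [22], it cannot. Let $D$ be the deadline, so that a curve has $D+1$ points and a delay is written with about $\log D$ bits. Take two providers and $O(\log D)$ strides. Without incentives, a number of bits polylogarithmic in $D$ gives a plan within one percent of the optimal cost. We show that a truthful mechanism needs $D^{1-\epsilon}$ bits, for any fixed $\epsilon>0$, even if it may exceed the optimal cost by a factor polynomial in $D$. The bound holds for randomized mechanisms that are truthful only in expectation, for expected communication, and for unlimited local computation. No assumption is made about the form of the mechanism.

The proof shows that every such mechanism contains an exact optimizer. On a suitable family of flows, and with constant probability, it responds to costs as if it were minimizing a weighted sum of the two providers' costs exactly, with a random weight that does not depend on their curves. We then construct curves on which this exact minimization solves set disjointness.

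The argument uses the rule that each stride is executed exactly once. This rule looks harmless, since no ordinary optimizer would do the same work twice. Our second result is that it is essential. Suppose that a provider can be asked to run a stride a second time, at the same cost. Then there is a truthful fully polynomial approximation scheme for any number of providers and strides and any non-increasing user function. It orders a second run with probability at most $\epsilon$ and discards the output.

The paper is organized as follows. Sec. 2 recalls the results that we use, and Sec. 3 defines the problem. Repeatable and non-repeatable strides are treated in Sec. 4 and 5, respectively. Sec. 6 compares the bounds, Sec. 7 covers related work, and Sec. 8 concludes.

## 2. BACKGROUND

Papadimitriou and Yannakakis showed that the Mariposa problem is NP-hard for general user functions, and that its Pareto curve can be approximated in polynomial time [17]. The algorithms in [22] reduce continuous bids to that case. Both works take the bids at face value. A standard way to obtain truthfulness is to fix a set of lotteries over solutions before seeing the bids, optimize exactly over that set, and use Groves payments [9]. Such mechanisms are called *maximal in distributional range* (MIDR) [5].

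Our lower bound uses two published results. The first is Behrend's theorem: the set $\{0,\dots,q\}$ has a subset of size $q^{1-o(1)}$ in which $x+y=2z$ implies $x=y=z$ [2]. The second concerns set disjointness. If two parties hold subsets of a universe of size $s$, then any public-coin protocol that decides whether the subsets intersect, with error at most $1/3$, exchanges $\Omega(s)$ bits [11, 18].

## 3. PROBLEM FORMULATION

The notation is summarized in Table 1. A flow has $N$ strides, there are $M$ providers, and time is measured in integer units up to a deadline $D$. Provider $j$ has, for each stride $i$, a private non-increasing function $c_{i,j}:\{0,\dots,D\}\to\{0,\dots,C\}$. Its *bid* is a report of these $N$ functions. A delay that a provider cannot meet is given a prohibitive cost.

A *plan* selects a provider $j_i$ and a delay $d_i$ for each stride, with total delay $d=\sum_i d_i\le D$. Its cost is $c=\sum_i c_{i,j_i}(d_i)$. The user supplies a public non-increasing function $u:\{0,\dots,D\}\to\{0,\dots,C\}$, and the *satisfaction* is $u(d)-c$. We measure satisfaction with the true cost of all the work performed. Payments are transfers and are not counted.

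**Table 1: Notation**

| Symbol | Description |
|---|---|
| $N$, $M$ | Number of strides and of providers |
| $D$, $C$ | Deadline and largest cost value |
| $c_{i,j}(d)$ | Cost to provider $j$ of running stride $i$ within delay $d$ |
| $u(d)$ | User function |
| $\alpha$ | Approximation ratio |
| $\Gamma$ | Set of core outcomes (Sec. 5) |
| $U$, $V$ | Normalized expected cost minus payment of the two providers (Sec. 5) |

A *mechanism* maps the bids to a random plan and to payments with finite expectation. It is *truthful* (in expectation) if, whatever the other bids are, each provider maximizes its expected payment minus its expected cost by reporting its true functions.

If strides are *non-repeatable*, the plan is executed once, as in [22]. If they are *repeatable*, the mechanism may also order provider $j_i$ to run stride $i$ a second time with delay $d_i$. This costs the provider $c_{i,j_i}(d_i)$ again, and the user does not wait for the second run.

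The lower bound needs only a constant $u$, for which the goal is to minimize cost. A mechanism is then *$\alpha$-approximate* if, for all bids, its expected cost is at most $\alpha$ times that of the cheapest plan. A *protocol* for the mechanism is a public-coin exchange of messages among the providers whose transcript determines a plan with the right distribution. It does not have to compute the payments.

## 4. REPEATABLE STRIDES

Our mechanism is termed Continuous Bid-Repeatable Strides (CBRS). It makes delays with many ones in binary slightly more expensive, by repeating the corresponding work with a small probability. Only a few delays can then be optimal. This mirrors an idea of Dobzinski and Dughmi [5], who make such quantities less valuable in multi-unit auctions by cancelling the allocation with a small probability.

Let $0<\epsilon\le1$ and $\ell=\lceil\log_2(D+1)\rceil$. Let $\gamma$ be the largest power of two that is at most $\epsilon/(2(N+1)\ell)$. Put $\omega(t)=(1+\gamma)^{\mathrm{ones}(t)}$, where $\mathrm{ones}(t)$ counts the ones in the binary form of $t$.

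A *schedule* is a plan together with checkpoints $0=t_0\le t_1\le\dots\le t_N\le D$ such that $t_{i-1}+d_i\le t_i$. Its *multipliers* and its *score* are

$$\mu_i=\omega(d_i)\prod_{k=i}^N\omega(t_k),\qquad u(t_N)-\sum_i\mu_i\,c_{i,j_i}(d_i).$$

Note that $1\le\mu_i\le(1+\gamma)^{(N+1)\ell}\le1+\epsilon$. The steps of CBRS are shown in Fig. 1.

```
Inputs   the bids, the user function u, the accuracy ε
Outputs  a plan, a set of repeated strides, payments

1: Find a schedule of maximum score; call this score S*.
2: For each provider j, compute the maximum score S_j
   when all the functions of j are replaced by the constant C.
3: Execute the plan of the schedule.
4: Draw one uniform r in [0,1); repeat each stride i with r < μ_i − 1.
5: Pay each provider j the reported cost of its runs, plus S* − S_j.
```
**Figure 1: The steps of CBRS.**

THEOREM 1. *For repeatable strides, CBRS is truthful in expectation and never pays an honest provider less than its cost. With probability at least $1-\epsilon$, it repeats nothing. If some plan has delay $d$ and cost $c$, the expected satisfaction under CBRS is at least $u(d)-(1+\epsilon)c$.*

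PROOF. Stride $i$ runs $\mu_i$ times in expectation. Hence the expected profit of provider $j$ is the score of the chosen schedule, evaluated with the true functions of $j$ and the reports of the others, minus $S_j$. Neither $S_j$ nor the set of schedules depends on the report of $j$, so an honest report maximizes this profit. Also $S^*\ge S_j$, because costs are at most $C$. Nothing is repeated unless $r<\epsilon$.

Finally, the expected satisfaction is at least $S^*$, since $u$ is non-increasing. Any plan becomes a schedule by taking $t_i=d_1+\dots+d_i$, and that schedule has score at least $u(d)-(1+\epsilon)c$. □

It remains to maximize the score exactly. For a non-increasing function $f$, define $f^\sharp(t)=\min_{s\le t}\omega(s)f(s)$.

LEMMA 1. *Let $f$ be non-increasing with values in $\{0\}\cup[1,F]$, where $F\ge2$. Then $f^\sharp$ is a step function with $O(\ell\gamma^{-1}\log F)$ steps, which can be found with $O(\ell\gamma^{-1}\log F)$ evaluations of $f$.*

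PROOF. Split $\{0,\dots,D\}$ into the interval where $f=0$ and the intervals where $(1+\gamma)^e\le f<(1+\gamma)^{e+1}$, for integer $e$. Their left endpoints are found by binary search.

Let $s>0$ be the smallest minimizer in the definition of $f^\sharp(t)$, and let $2^k$ be its lowest binary one. Then $\omega(s-2^k)=\omega(s)/(1+\gamma)$. If $s-2^k$ were in the same interval as $s$, it would be a smaller minimizer. Therefore $s$ is the first multiple of $2^k$ in its interval. This leaves at most $\ell$ candidates per interval, apart from $s=0$. □

COROLLARY 1. *CBRS runs in worst-case time polynomial in $N$, $M$, $\log D$, $\log C$ and $1/\epsilon$. It accesses the bids and $u$ only by evaluating them at single points.*

PROOF. Let $g_i=\min_j c_{i,j}$ and $F_0=0$. Let $F_i=G_i^\sharp$, where

$$G_i(t)=\min_{d\le t}\big\{F_{i-1}(t-d)+g_i^\sharp(d)\big\}.$$

By induction, $F_i(t)$ is the least weighted cost of a schedule for the first $i$ strides with $t_i\le t$. All values lie in $\{0\}\cup[1,2NC]$ and are dyadic rationals of polynomial length. By Lemma 1, $F_{i-1}$ and $g_i^\sharp$ have polynomially many steps, so $G_i$ is obtained by combining all pairs of steps. The maximum score is $\max_t\{u(t)-F_N(t)\}$, which is attained at the left endpoint of a step. Backtracking gives the schedule. The multipliers are dyadic, so line 4 needs polynomially many random bits. □

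## 5. NON-REPEATABLE STRIDES

We now fix $0<\epsilon<1$ and a truthful $\alpha$-approximate mechanism for non-repeatable strides. Throughout, $D$ is sufficiently large in terms of $\epsilon$, and implied constants depend only on $\epsilon$. Two of the providers are called Alice and Bob.

To see the idea, consider a mechanism that minimizes Alice's cost plus $\theta$ times Bob's. We place the plans of interest, called the *core*, between two other plans $L$ and $R$. A parameter $t$ pushes Alice towards $L$, and a parameter $\lambda$ pushes Bob towards $R$. The core is then selected only when $t\approx\theta\lambda$. A general mechanism has no weight $\theta$, but we show that, for large $\lambda$, the ratio $t/\lambda$ acts as one on the core. A conservation law carries this conclusion back to $\lambda=0$, where the core is selected with constant probability. We proceed through a sequence of lemmas.

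*The flow.* By Behrend's theorem, we can fix a set $S$ of integers with least element $0$ and largest element $q\ge1$, with no non-trivial solution of $x+y=2z$, such that

$$|S|\ge(2Q)^{1-\epsilon/2},\qquad Q=4q+1.$$

For an integer $k$ chosen below, let $\Sigma$ be the set of numbers $z=\sum_{i=0}^{k-1}z_iQ^i$ with all digits $z_i\in S$. Let $n=2\max\Sigma$.

LEMMA 2. *If $x,y,z\in\Sigma$ are not all equal, $x+y\le2z$ and $0\le\phi\le1/Q$, then $(2z-x-y)+\phi(z-y)\ge1/4$.*

PROOF. Let $i$ be the highest position at which the three digits are not all equal. Then $2z_i-x_i-y_i\neq0$. The lower positions contribute less than $Q^i/2$ in absolute value to $2z-x-y$. Hence $2z-x-y>Q^i/2$. On the other hand, $|z-y|<Q^{i+1}/4$. □

Put $J=k2^k$ and $W=2k|S|J$. Take the largest $k$ such that $D_0:=4W(n+1)+n\le D$. Since $D_0=\Theta(k^2(2Q)^k)$, we have $k=O(\log D)$ and

$$|\Sigma|=\Omega\big(D^{1-\epsilon/2}/\log^2D\big).\tag{1}$$

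The flow has four strides $s_A,s_B,s_L,s_R$, and a *switch* stride $s_{i,v}$ for each $0\le i<k$ and $v\in S$. Further strides that cost Alice and Bob nothing may be added. Each stride $s$ has a weight $w_s$ and a threshold $\tau_s$, below which Bob's cost will be prohibitive. They are given in Table 2, where $W_0=kJ+2^k-1$.

**Table 2: The strides of the flow**

| Stride | Weight $w_s$ | Threshold $\tau_s$ |
|---|---|---|
| $s_A$ | $3W$ | $w_s(n+1)+D-D_0$ |
| $s_B$ | $4W-W_0$ | $w_s(n+1)+D-D_0$ |
| $s_L$, $s_R$ | $W$ | $w_s(n+1)$ |
| $s_{i,v}$ | $J+2^i$ | $w_s(n+1)+2(q-v)Q^i$ |

LEMMA 3. *If Bob's delays are at least his thresholds, his strides weigh at most $4W$. If they weigh exactly $4W$, they form one of the following sets: $\{s_A,s_L\}$; $\{s_A,s_R\}$; or $s_B$ together with the switches $s_{i,z_i}$, $0\le i<k$, for some $z\in\Sigma$.*

PROOF. All the switches together weigh less than $W$. So, without $s_A$ and $s_B$, Bob's weight is below $3W$. With either of them, a weight of $4W+1$ or more would exceed the deadline.

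A set of weight $4W$ that contains $s_A$ must be completed by $s_L$ alone or by $s_R$ alone. A set that contains $s_B$ must be completed by switches of total weight $W_0$. By the choice of $J$, there are exactly $k$ of them, and their terms $2^i$ add up to $2^k-1$. That number is a sum of $k$ powers of two only through its binary form. □

A plan is *proper* if it uses only Alice and Bob, respects Bob's thresholds, and gives Bob weight exactly $4W$. In the first two cases of Lemma 3, its *outcome* is $L$ and $R$, respectively. In the third case, its outcome is $(x,y,z)$, where Alice runs $s_A$ with delay $x$ and Bob runs $s_B$ with delay $\tau_{s_B}+y$. Adding up the thresholds shows that the possible triples are exactly

$$\Gamma=\{(x,y,z):\ z\in\Sigma,\ x,y\ge0,\ x+y\le2z\}.$$

These are the core outcomes. We assign the outcome $R$ to improper plans. We write $\chi$ for the indicator of a core outcome, and $p=E\chi$.

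*The bids.* We use the following scales, all polynomial in $\alpha D$:

$$K=\lceil\alpha D\rceil^4,\quad\Lambda=1/\delta=K^5,\quad T=\Lambda^5,\quad Z=T^5,\quad H=Z^{50},\quad\eta=Z^{-20}.$$

Also put $\rho=\alpha\lceil3\log_2H\rceil$ and $\theta_{\max}=10^7\rho$. Note that $|\Gamma|\le K$ and $\theta_{\max}\le K$.

A *gadget* $g=(a,b)$ consists of two non-negative, non-increasing functions $a_0,b_0$ on $\{0,\dots,n\}$, and of non-negative numbers $a_{i,v},b_{i,v}$ for the switches. We require $a_0(0)+\sum a_{i,v}\le K$, and likewise for $b$. Outside $\{0,\dots,n\}$, each function keeps its nearest value. On $\Gamma$ we define

$$a(x,y,z)=a_0(x)+\sum_{i}\sum_{v\ne z_i}a_{i,v},\qquad b(x,y,z)=b_0(y)+\sum_ib_{i,z_i}.$$

A *type* of Alice is $\mathbf a=(a_L,a_\Gamma,a)$, with $|a_L|,|a_\Gamma|\le2Z$. We regard it as a function on outcomes:

$$\mathbf a(L)=a_L,\qquad\mathbf a(R)=0,\qquad\mathbf a(o)=a_\Gamma+a(o)\quad(o\in\Gamma).$$

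A type $\mathbf b=(b_L,b_\Gamma,b)$ of Bob is defined in the same way, with $0\le b_L,b_\Gamma\le2Z$. With $\bar a=\sum a_{i,v}$, types become bids as follows.

- Alice bids $Hw_s$ on each stride $s$. She adds $a_{i,v}$ on $s_{i,v}$, adds $a_L$ on $s_R$, and adds $a_0(d)+a_\Gamma-a_L+\bar a$ on $s_A$ at delay $d$.
- Bob bids $b_{i,v}$ on $s_{i,v}$, $b_L$ on $s_L$, $b_\Gamma+b_0(d-\tau_{s_B})$ on $s_B$, and zero elsewhere. He adds $H^3$ at all delays below the thresholds.
- Any other provider bids $H^3$ everywhere.

All values are rounded down to multiples of $1/H$, which we take as the cost unit of the mechanism. Thus $C=2H^4$ suffices, and the distribution of the plan is a measurable function of the types. Let $H_0=H(\sum_sw_s-4W)\le3DH$. Up to a rounding error of $N/H$, a proper plan with outcome $o$ costs Alice $H_0+\bar a+\mathbf a(o)$ and costs Bob $\mathbf b(o)$.

The next lemma collects all that we use about truthfulness and approximation.

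LEMMA 4. *There are functions $U,V$ of the two types with the following properties, where $E$ and $p$ refer to the outcome at $(\mathbf a,\mathbf b)$.*

*(a) $U(\mathbf a',\mathbf b)\le U(\mathbf a,\mathbf b)+E[\mathbf a'-\mathbf a]+\eta$ for every $\mathbf a'$.*

*(b) If $E_r$ refers to Alice's type $(1-r)\mathbf a+r\mathbf a'$, then $U(\mathbf a',\mathbf b)-U(\mathbf a,\mathbf b)$ is within $\eta$ of $\int_0^1E_r[\mathbf a'-\mathbf a]\,dr$.*

*Properties (a) and (b) also hold for $V$ and changes of Bob's type.*

*(c) $E[\mathbf a]-\eta\le U(\mathbf a,\mathbf b)\le\mathbf a(o)+\rho\,\mathbf b(o)+\eta$ for every outcome $o$.*

*(d) If $\kappa,\beta\le K$ are positive integers and $b_0\ge\beta$, then $\kappa(p-\alpha\kappa/\beta)\le U(\mathbf a,\mathbf b)-E[\mathbf a]+\eta$.*

PROOF. Fix Bob's type. For any bid $c$ of Alice, let $c(P)$ be her cost in plan $P$, and let $E_c$ refer to the plan when she bids $c$. Let $\hat U(c)$ be her expected cost minus payment when $c$ is true, shifted so that $\hat U(0)=0$. Truthfulness says that

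$$\hat U(c')\le\hat U(c)+E_c[c'-c].\tag{2}$$

In particular, $E_c[c]\le\hat U(c)$.

We first bound $\hat U$ from above. Take a proper plan $P$ with outcome $o$. Let $e$ be the bid that is $0$ on Alice's strides in $P$, at delays at least those in $P$, and is $1$ everywhere else. When she bids $2^je/H$, the optimum is at most $\mathbf b(o)$, so her expected cost is at most $\alpha\mathbf b(o)$. By (2), each doubling of this bid raises $\hat U$ by at most $\alpha\mathbf b(o)$. Also $\hat U(e/H)\le N/H$.

For $j=\lceil3\log_2H\rceil$, the number $2^j/H$ exceeds every value of a bid $c$ that comes from a type. Hence $c-2^je/H$ is at most $c(P)$ on every plan, and (2) gives

$$\hat U(c)\le c(P)+\rho\,\mathbf b(o)+N/H.\tag{3}$$

Next, we show that improper plans are rare. Put $\tilde c=c-H_0-\bar a$ as a function on plans. A plan that violates a threshold or uses a third provider costs at least $H^3$, whereas the outcome $R$ costs at most $4DH$. Such plans therefore have probability at most $K/H^2$, and on them $\tilde c\ge-4DH$. On any other improper plan, Lemma 3 gives Alice an extra unit of weight, so $\tilde c\ge H/2$. On proper plans, $\tilde c\ge-O(Z)$. By (3) with $o=R$, we have $E_c[\tilde c]\le N/H$. It follows that improper plans have probability $O(Z/H)$, and that

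$$E_c[\tilde c]\ge E[\mathbf a]-O(Z/H).\tag{4}$$

Define $U=\hat U-H_0-\bar a$, and let $V$ be Bob's expected cost minus payment. Then (c) follows from (3) and (4). The functions $\tilde c$ of two types differ by $O(Z)$ on every plan. So (2) gives (a), with the smaller error $O(Z^2/H)$. The same argument applies to Bob, since the terms $H^3$ are common to all his types.

For (b), let $U_r$ be the value of $U$ along the segment, and let $f(r)=E_r[\mathbf a'-\mathbf a]=O(Z)$. For a step $\zeta$, the inequality just proved gives

$$U_{r+\zeta}-U_r-O(Z^2/H)\le\zeta f(r)\le U_r-U_{r-\zeta}+O(Z^2/H).$$

It also gives $|U_r-U_{r'}|=O(Z|r-r'|+Z^2/H)$. Integrating each of the two displayed inequalities over $r$ shows that $U_1-U_0=\int_0^1f+O(Z\zeta+Z^2/(H\zeta))$. Take $\zeta=H^{-1/2}$.

For (d), let $c'$ be the bid that is $\kappa$ on $s_B$ and zero elsewhere. The optimum under $c'$ is at most $\kappa$, by the outcome $R$. Any provider other than Alice pays at least $\beta$ for $s_B$. So Alice receives $s_B$ with probability at least $1-\alpha\kappa/\beta$, and $\hat U(c')\ge\kappa(1-\alpha\kappa/\beta)$. On the other hand, (2) gives $\hat U(c')\le\hat U(c)-E_c[c]+\kappa(1-p)$. Combine these two bounds with (4). □

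Applying (a) in both directions gives a monotonicity property:

$$\text{raising }a_\Gamma\text{ or }b_\Gamma\text{ by }\Delta>0\text{ raises }p\text{ by at most }2\eta/\Delta.\tag{5}$$

*A conservation law.* From now on, the types have the form

$$\mathbf a=(-t,\ h-\sigma t,\ a),\qquad\mathbf b=(\lambda,\ m+\sigma\lambda,\ b),$$

where $|t|\le T$, $0\le\lambda\le\Lambda$, $-3\le h\le Z$, $0\le m\le\delta$ and $1/3\le\sigma\le2/3$. We display only the parameters that vary. Let $\xi$ equal $1$ on $L$, $\sigma$ on the core and $0$ on $R$. Then

$$\mathbf a=-t\xi+(h+a)\chi,\qquad\mathbf b=\lambda\xi+(m+b)\chi.$$

Every core outcome costs Alice at least $\min(-t,0)+h+|t|/3$. Suppose that $\lambda=0$ or $t\le0$. Then the value $\min(-t,0)$ is attained by $L$ or $R$ at no cost to Bob, and Lemma 4(c) gives

$$h+|t|/3\ge1\quad\Longrightarrow\quad p\le2\eta\ \text{ and }\ |U-\min(-t,0)|\le\eta.\tag{6}$$

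For a fixed gadget and a fixed $\sigma$, define the total mass of the core as

$$I_\lambda(h)=\frac1\delta\int_0^\delta\!\int_{-T}^Tp\;dt\,dm.$$

By (6), $I_0(1)\le4T\eta$, and $I_0(h)\le25$ for all $h\ge-3$.

LEMMA 5. *For every gadget and every $\sigma$, we have $I_\Lambda(1)=O(T^{-3})$. Moreover, $|I_\Lambda(h)-I_0(h)|=O(1/\Lambda)$ for $-3\le h\le1$.*

PROOF. By Lemma 4(b), $E\xi$ acts both as the derivative of $V$ in $\lambda$ and as minus the derivative of $U$ in $t$. We integrate it over $[-T,T]\times[0,\Lambda]$ in both orders. At $t=-T$ we have $|U|\le\eta$ by (6). Hence, for all $h$ and $m$,

$$\int_{-T}^T\big[V(t,\Lambda)-V(t,0)\big]dt=-\int_0^\Lambda U(T,\lambda)\,d\lambda+O(T\eta).$$

Subtract this identity at $m=0$ from the identity at $m=\delta$. By Lemma 4(b), the left side becomes $\delta\,\Delta I(h)+O(T\eta)$, where $\Delta I=I_\Lambda-I_0$. Now compare two values $h_1<h_2$, and apply Lemma 4(b) to $U$. We obtain

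$$\Delta I(h_2)-\Delta I(h_1)=\frac1\delta\int_0^\Lambda\!\int_{h_1}^{h_2}\big[p|_{t=T,\,m=0}-p|_{t=T,\,m=\delta}\big]dh\,d\lambda+O(T\eta/\delta).\tag{7}$$

By (5), the integrand is at least $-2\eta/\delta$. Therefore $\Delta I(1)\le\Delta I(Z)+O(1/Z)$. At $h=Z$, a core outcome costs Alice at least $Z-T$, and every outcome costs her at least $-T$. Lemma 4(c) with $o=R$ gives $E[\mathbf a]\le2\eta$, so $p=O(T/Z)$. Thus $\Delta I(Z)\le I_\Lambda(Z)=O(T^{-3})$. Together with $I_0(1)\le4T\eta$, this proves the first claim, and also that $|\Delta I(1)|=O(T^{-3})$.

For the second claim, let $t=T$ and $-3\le h\le1$. Alice's cheapest outcome is $L$, and a core outcome costs her at least $T/3-3$ more. Lemma 4(c) with $o=L$ gives $p=O(\rho\Lambda/T)$. By (7),

$$|\Delta I(h)-\Delta I(1)|=O\big(\rho\Lambda^2/(\delta T)\big)=O(1/\Lambda).\qquad\square$$

*The weight.* Let $\langle\cdot\rangle$ denote the average over $\sigma\in[1/3,2/3]$ and $m\in[0,\delta]$. For $-3\le h\le1$ and a gadget $g$, define

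$$\Phi^\lambda_t(h;g)=\Big\langle\int_h^1p(t,\lambda,h')\,dh'\Big\rangle.$$

By Lemma 4(b) and Lemma 5, respectively,

$$\Phi_t^\lambda(h;g)=\langle U(1)-U(h)\rangle+O(\eta),\tag{8}$$

$$\int_{-T}^T\Phi^\Lambda_t(h;g)\,dt=\int_{-T}^T\Phi^0_t(h;g)\,dt+O(1/\Lambda).\tag{9}$$

Put $\theta(t)=\max(t,0)/\Lambda$. The next lemma says that $\Phi^\Lambda_t$ responds to the weighted cost with this weight.

LEMMA 6. *For any gadgets $g=(a,b)$ and $g'=(a',b')$, there is a function $\mathrm{err}_t\ge0$ with $\int_{-T}^T\mathrm{err}_t\,dt=O(K/\Lambda)$ and the following property. For every $t$ and all $h_0,h_1\in[-3,1]$, if*

$$h_0+a+\theta(t)\,b\ \le\ h_1+a'+\theta(t)\,b'\quad\text{on }\Gamma,$$

*then $\Phi_t^\Lambda(h_1;g')\le\Phi^\Lambda_t(h_0;g)+\mathrm{err}_t$.*

PROOF. The proof has three steps. We express $\Phi$ through $V$, compute its two partial derivatives, and integrate them along a diagonal. Fix $t$ and $\lambda=\Lambda$.

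Consider the rectangle $[h,1]\times[1/3,2/3]$ in the $(h',\sigma)$ plane. Along a line on which $h'-\sigma t$ is constant, Alice's type is fixed and $b_\Gamma$ grows at rate $\Lambda$ in $\sigma$. By Lemma 4(b), $\int\Lambda p\,d\sigma$ along such a line is within $\eta$ of the difference of $V$ between the points where the line leaves and enters the rectangle. Integrating over all these lines gives

$$\Phi_t^\Lambda(h)=\frac t\Lambda\langle V(1)-V(h)\rangle+\frac3\Lambda\Big\langle\int_h^1\big[V(h')|_{\sigma=2/3}-V(h')|_{\sigma=1/3}\big]dh'\Big\rangle+O(T\eta).\tag{10}$$

Write $\dot h=h_1-h_0$, $\dot a=a'-a$ and $\dot b=b'-b$. For $r,r'\in[0,1]$, let $h_r=h_0+r\dot h$ and

$$\varphi(r,r')=\Phi^\Lambda_t(h_r;\ a+r\dot a,\ b+r'\dot b).$$

Let $E_{h}$ refer to this gadget with parameter $h$. Apply Lemma 4(b) to (8) and to (10). Up to $O(T\eta)$, the increments of $\varphi$ in $r$ and in $r'$ are the integrals of

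$$f_1=-\langle E_{h_r}[(\dot h+\dot a)\chi]\rangle+\langle E_1[\dot a\chi]\rangle,$$

$$f_2=-\frac t\Lambda\langle E_{h_r}[\dot b\chi]\rangle+\frac t\Lambda\langle E_1[\dot b\chi]\rangle+\frac3\Lambda\Big\langle\int_{h_r}^1\big(E_{h'}[\dot b\chi]|_{\sigma=2/3}-E_{h'}[\dot b\chi]|_{\sigma=1/3}\big)dh'\Big\rangle.$$

Both are $O(T)$. For $t\ge0$, the first terms of $f_1$ and $f_2$ have a non-positive sum, by the hypothesis. For $t<0$, their sum is at most $(|t|K/\Lambda)\langle p(h_r)\rangle$, and $p(h_r)\le2\eta$ when $t\le-12$, by (6). Hence $f_1+f_2\le e_t(r,r')$, where

$$e_t=2T\langle p(1)\rangle+\frac{3K}\Lambda\Big\langle\int_{-3}^1\big(p(h')|_{\sigma=1/3}+p(h')|_{\sigma=2/3}\big)dh'\Big\rangle+\frac{12K}\Lambda\mathbf 1_{[-12,0]}(t)+2T\eta.$$

This function does not depend on $h_0$ or $h_1$. By Lemma 5, $\int e_t(r,r')\,dt=O(K/\Lambda)$ for each $(r,r')$.

Let $B$ be the band $|r-r'|\le\zeta$ in the unit square, with $\zeta=T^{-3}$. Integrate $f_1$ over $B$ along horizontal segments, and $f_2$ along vertical segments. The values of $\varphi$ on the two long sides of $B$ cancel. The remaining values are taken within distance $\zeta$ of the corners $(0,0)$ and $(1,1)$. Therefore

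$$\iint_B(f_1+f_2)=2\zeta\big(\varphi(1,1)-\varphi(0,0)\big)+O(T\zeta^2+T\eta).$$

Since $B$ has area at most $2\zeta$, we can take $\mathrm{err}_t=\frac1{2\zeta}\iint_Be_t+O(T^{-2})$. □

*The hidden exact optimizer.* For a gadget $g=(a,b)$ and $\theta\ge0$, let

$$\mathrm{opt}_\theta(g)=\min_{o\in\Gamma}\{a(o)+\theta b(o)\},\qquad v_\theta(g)=\min\{1,\mathrm{opt}_\theta(g)\}.$$

The *experiment* on $g$ runs the mechanism with $\lambda=0$ and with independent uniform $t\in[-12,12]$, $h\in[-3,-2]$, $\sigma$ and $m$. We write $\mathbb E_g$ for the expectation in this experiment. The following lemma is the heart of the proof. If raising Alice's cost on some outcomes would raise the exact weighted optimum, the mechanism must be selecting those outcomes.

LEMMA 7. *There is a finite measure $\nu$ on $[0,\infty)$, of mass at least $1/50$, such that for all gadgets $g=(a,b)$ and $g'=(a',b)$ with $a'\ge a$ on $\Gamma$,*

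$$\mathbb E_g[(a'-a)\chi]\ \ge\ \int\big(v_\theta(g')-v_\theta(g)\big)\,d\nu(\theta)-O(K^{-3}).$$

PROOF. We first show that $g$ can be replaced by the zero gadget, at the price of shifting $h$ by the exact optimum. For $-3\le h\le-2$, put $\hat h=\min\{1,\ h+\mathrm{opt}_{\theta(t)}(g)\}$. We claim that

$$\int_{-3}^{-2}\!\int_{-T}^T\big|\Phi_t^\Lambda(h;g)-\Phi^\Lambda_t(\hat h;0)\big|\,dt\,dh=O(K^{-3}).\tag{11}$$

For $o=(x,y,z)\in\Gamma$, we define a gadget $g^o=(a^o,b^o)$ in which $o$ is free. Replace $a_0(\cdot)$ by $\max\{a_0(\cdot)-a_0(x),0\}$ and $b_0(\cdot)$ by $\max\{b_0(\cdot)-b_0(y),0\}$. Set to zero every switch cost that is paid in $o$. Then $a^o(o)=b^o(o)=0$, and on $\Gamma$ we have $a\le a(o)+a^o$ and $b\le b(o)+b^o$.

Let $\mathrm{Err}_t$ be the sum of the error functions of Lemma 6 for the pair $(0,g)$ and for all the pairs $(g,g^o)$. Its integral is $O(K^2/\Lambda)=O(K^{-3})$. If $o$ attains $\mathrm{opt}_{\theta(t)}(g)$, then

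$$\Phi^\Lambda_t(\hat h;g^o)-\mathrm{Err}_t\ \le\ \Phi^\Lambda_t(h;g)\ \le\ \Phi^\Lambda_t(\hat h;0)+\mathrm{Err}_t.\tag{12}$$

Both inequalities follow from Lemma 6, except the left one when $\hat h=1$. In that case it is trivial, since $\Phi_t^\Lambda(1;g^o)=0$.

We bound the gap $d^o_t(h')=\Phi_t^\Lambda(h';0)-\Phi_t^\Lambda(h';g^o)$ by passing to $\lambda=0$. There, under either of the gadgets $0$ and $g^o$, Alice's least cost is $\min\{-t,0,h'-\sigma t\}$. It is attained by an outcome that costs Bob at most $\delta$. By Lemma 4(c), $U$ equals this least cost up to $O(\rho\delta)$. By (8), $\Phi^0_t(h';0)$ and $\Phi^0_t(h';g^o)$ then differ by $O(\rho\delta)$. For $|t|\ge12$, both are $O(\eta)$ by (6). So (9) gives $\int d^o_t(h')\,dt=O(K/\Lambda)$.

Lemma 6 for the pair $(0,g^o)$ gives $d_t^o(h')\ge-\mathrm{err}_t$. Hence $\int|d^o_t(h')|\,dt=O(K/\Lambda)$ as well. For fixed $t$, the map $h\mapsto\hat h$ is a translation until it reaches $1$, where the gap vanishes. By (12), the left side of (11) is therefore at most

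$$\int\mathrm{Err}_t\,dt+\sum_{o\in\Gamma}\int_{-3}^1\!\int|d^o_t(h')|\,dt\,dh'=O(K^{-3}).$$

This proves (11).

Now define $\hat h'$ from $g'$ in the same way, so that $\hat h'\ge\hat h$. At $\lambda=0$, the values $U(1)$ for $g$ and $g'$ agree up to $2\eta$, by (6). So (8) and Lemma 4(a) give

$$\Phi^0_t(h;g)-\Phi^0_t(h;g')\le\langle E[(a'-a)\chi]\rangle+O(\eta),$$

where $E$ refers to $g$. Integrate over $h\in[-3,-2]$ and $|t|\le12$. By (6), the left side can be extended to $|t|\le T$ with error $O(T\eta)$. Using (9) and (11), we get

$$24\,\mathbb E_g[(a'-a)\chi]\ \ge\ \int_{-T}^T\!\int_{-3}^{-2}\!\int_{\hat h}^{\hat h'}\bar p_t(h')\,dh'\,dh\,dt-O(K^{-3}),$$

where $\bar p_t(h')=\langle p(t,\Lambda,h')\rangle$ for the zero gadget.

If $v_{\theta(t)}(g')>v_{\theta(t)}(g)$, the inner interval contains $[h+v_{\theta(t)}(g),\ h+v_{\theta(t)}(g')]$. On that interval $h'\le-1$, so $\bar p_t(h')\ge\bar p_t(-1/2)-4\eta$ by (5). The inequality of the lemma thus holds when $\nu$ is the image of the measure $\frac1{24}\bar p_t(-1/2)\,dt$ under $t\mapsto\theta(t)$. This measure does not depend on $g$ or $g'$.

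Finally, take the zero gadget with $\lambda=0$, $h=-1/2$ and $|t|\le1/4$. Alice prefers the core to $L$ and to $R$ by at least $1/3$, and the core costs Bob at most $\delta$. Lemma 4(c) gives $p\ge1-O(\rho\delta)$. Thus $I_0(-1/2)\ge1/2-O(\rho\delta)$. By Lemma 5, the mass of $\nu$ is at least $1/48-O(K/\Lambda)\ge1/50$. □

LEMMA 8. *$\nu([1/\theta_{\max},\theta_{\max}])\ge1/100$.*

PROOF. We apply Lemma 7 twice, with zero switch costs.

For large weights, let $a_0=\frac12\mathbf 1[x<n]$, $a'_0=2a_0$ and $b_0=\mathbf 1[y=0]/\theta_{\max}$. Every core outcome has $x<n$ or $y=0$. So, for $\theta\ge\theta_{\max}$, we have $v_\theta(g)=1/2$ and $v_\theta(g')=1$. In the experiment, Alice's cheapest outcome costs Bob at most $\delta+1/\theta_{\max}$, and every outcome costs her at least $a\chi$ more than the cheapest one. Lemma 4(c) gives $\mathbb E_g[a\chi]\le\rho(\delta+1/\theta_{\max})+2\eta$. Hence $\nu([\theta_{\max},\infty))\le0.001$.

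For small weights, let $a_0=0$, $a'_0=1/2$ and $b_0=\beta=10^6\lceil\alpha\rceil$. For $\theta\le1/\theta_{\max}\le1/(2\beta)$, we have $v_\theta(g')-v_\theta(g)=1/2$. In the experiment, $U\le\min(-t,0)+\eta$ and $E[\mathbf a]\ge\min(-t,0)-3$. Lemma 4(d) with $\kappa=2000$ gives $p\le0.004$. Hence $\nu([0,1/\theta_{\max}])\le0.005$. □

We can now state the main theorem.

THEOREM 2. *For every $\epsilon\in(0,1)$ there are constants $c_1,c_2$ such that the following holds for all sufficiently large $D$ and all $\alpha\ge1$. Let there be $M\ge2$ providers and $N=\lceil c_1\log D\rceil$ non-repeatable strides, and let $C\ge(\alpha D)^{c_2}$. Then every protocol for a truthful-in-expectation, $\alpha$-approximate mechanism exchanges at least*

$$D^{1-\epsilon}/\log(2\alpha)$$

*bits in expectation on some input.*

PROOF. By Lemma 8, there is a $\theta_0\in[1/\theta_{\max},\theta_{\max}]$ such that the window $[\theta_0,(1+1/Q)\theta_0]$ has $\nu$-mass $\pi=\Omega(1/\log\theta_{\max})$. We use this window to solve disjointness for sets $X,Y\subseteq\Sigma$, held by Alice and Bob.

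Let $\bar x$ denote the largest element of $\Sigma$ that is at most $x$, and let $\kappa=1/(4D)$. Alice and Bob each form their half of the following gadget $g$:

$$a_0(x)=\kappa\big(n-\bar x-\tfrac12\mathbf 1[\bar x\in X]\big),\qquad a_{i,v}=\kappa(q-v)Q^i,$$

$$b_0(y)=\frac\kappa{\theta_0}\big(n-\bar y-\tfrac12\mathbf 1[\bar y\in Y]\big),\qquad b_{i,v}=\frac\kappa{\theta_0}\,vQ^i.$$

The two curves are non-negative and non-increasing. Since $D\ge8|S|n$, the size bounds of a gadget hold, and $a\le1/4$ and $\theta b\le1/4$ for $\theta$ in the window. Write $\theta=(1+\phi)\theta_0$. Up to an additive constant, $(a+\theta b)/\kappa$ at the outcome $(x,y,z)$ equals

$$(2z-\bar x-\bar y)+\phi(z-\bar y)+\tfrac12\mathbf 1[\bar x\notin X]+\tfrac{1+\phi}2\mathbf 1[\bar y\notin Y].$$

This is zero if $\bar x=\bar y=z\in X\cap Y$. By Lemma 2, it is at least $1/4$ otherwise.

Suppose that $X\cap Y\ne\emptyset$. For the analysis only, let $a'$ be obtained by adding $\frac\kappa4\mathbf 1[\bar x\in X\cap Y]$ to $a_0$. The curve remains non-increasing. For $g'=(a',b)$, we have $v_\theta(g')-v_\theta(g)=\kappa/4$ throughout the window. By Lemma 7, the experiment on $g$ returns a core outcome with $\bar x\in X\cap Y$ with probability at least $\pi-O(DK^{-3})\ge\pi/2$.

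Alice and Bob now run $\lceil6/\pi\rceil$ independent experiments, drawing the parameters from public coins. After each core outcome, they exchange two bits to test whether $\bar x\in X\cap Y$. They never accept disjoint sets, and they miss an intersection with probability at most $e^{-3}$.

Suppose that the protocol exchanges at most $B_0$ bits in expectation on every input. The players stop and reject after $10\lceil6/\pi\rceil(B_0+2)$ bits, which adds at most $1/10$ to the error. The disjointness bound gives $B_0+2=\Omega(\pi|\Sigma|)$. Moreover $B_0=\Omega(1)$: on two inputs that admit disjoint sets of zero-cost plans, the protocol cannot stay silent on both with the same coins. The theorem follows from (1) and $\log\theta_{\max}=O(\log(2\alpha)+\log\log D)$. □

## 6. EVALUATION

Our evaluation is analytical. Table 3 compares the bounds for two providers, with $N=\Theta(\log D)$ and $C=D^{O(1)}$ as in Theorem 2. The first row is CBRS without the repetitions. The second is VCG after all the bids have been transmitted.

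**Table 3: Communication needed to select a plan**

| Runs per stride | Truthful | Cost ratio | Bits |
|---|---|---|---|
| One | No | $1+\epsilon$ | $(\epsilon^{-1}\log D)^{O(1)}$ |
| One | Yes | $1$ | $O(D\log^2D)$ |
| One | Yes, in expectation | any $\alpha\le D^{O(1)}$ | at least $D^{1-\epsilon}/\log(2\alpha)$ |
| At most two | Yes, in expectation | $1+\epsilon$ | $(\epsilon^{-1}\log D)^{O(1)}$ |

The second row shows that the exponent in Theorem 2 cannot exceed $1$. With a single run, allowing even a polynomial approximation ratio saves at most a factor of about $D^{\epsilon}$ over exact VCG. With an occasional second run, the saving is exponential.

Two limits of scope should be noted. First, Theorem 2 uses curves with about $D^{1-\epsilon}$ or more segments. It says nothing about bids that are restricted to a few segments, which are cheap to transmit. Second, Theorem 1 bounds the true cost of the work, and the payments can be larger, as with VCG.

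## 7. RELATED WORK

The model is that of Tsamoura et al. [22], which builds on [21, 17]. Our work differs in treating the curves as private.

For cost minimization, Nisan and Ronen showed that truthful VCG-based mechanisms are either optimal or arbitrarily bad [15]. Dughmi and Roughgarden turned approximation schemes for packing problems into truthful ones, and showed that MIDR mechanisms cannot do the same for covering problems [6]. These negative results concern restricted classes of mechanisms, whereas Theorem 2 covers all of them. Minooei and Swamy give truthful approximations for other multidimensional covering problems [14].

Communication lower bounds that are specific to truthful mechanisms are known for the deterministic case [12, 16, 1, 20]. One of them gives an unbounded gap from an approximation scheme, in a setting where randomization restores a ratio of 2 [3]. There are also bounds for distributions over deterministic truthful mechanisms [5]. These results rely on Roberts-type characterizations [19] or on counting menus [4], and Dobzinski shows that the counting method fails for truthfulness in expectation [4]. Dughmi and Vondrák do prove hardness for truthfulness in expectation, but for access through value queries [7].

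Dividing a deadline among strides resembles a multi-unit auction. The lower bound in [12] for such auctions assumes that all units are allocated, and the truthful schemes of [5, 23] leave units unallocated. Theorem 2 allows the mechanism to leave any amount of time unused.

Several ingredients come from elsewhere. The weights in CBRS and Lemma 1 adapt the breakpoint technique of [5]. Lemma 4(b) is an approximate form of the envelope theorem [13]. The function $\Phi$ is an approximate potential in the sense of Jehiel et al. [10]. Lemma 2 is a form of the digit construction for sets without approximate arithmetic progressions (see [8]). The new step is to extract an exact weighted optimizer from an arbitrary randomized mechanism, in Lemmas 5–7.

## 8. CONCLUSIONS

In this work, we examined whether the approximate optimization of multi-cloud data flows survives strategic bidding. If every stride runs exactly once, a truthful mechanism with a polynomial approximation ratio needs communication almost linear in the deadline, even with two providers and logarithmically many strides. If a stride can be repeated at the same cost, there is a truthful fully polynomial approximation scheme. We leave open the intermediate case, in which a stride may be given to several providers but each of them runs it at most once.
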